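# Lossless Observation of Symmetric Spaces: Rank Rigidity, Automatic Splitting, and Horospherical Normal Form

Claude

*Autonomous unpublished manuscript*

## Abstract

An observation map reduces every radial decision problem without loss exactly when it is a submetry. We prove a rigidity theorem for submetries from an arbitrary symmetric space $X$ of nonpositive curvature onto an irreducible Hadamard manifold $B$ of dimension at least two. Suppose that one geodesic of $B$ carries a nonzero parallel normal Jacobi field, or that $\dim B$ exceeds the dimension of every rank-one boundary component of $X$. Then $B$ is symmetric, and the map is the horospherical projection of a parabolic subgroup followed by an isometry. In particular, every submetry onto an irreducible symmetric space of noncompact type and higher rank has this form. No smoothness, equivariance, integrability or harmonicity of the map is assumed. The conclusion persists at the borderline dimension outside type $G_2$, and fails one dimension lower. For real, complex and quaternionic positive cones, it shows that lossless maps between cones are Schur complements of compressions, up to scale and isometry.

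## 1 Introduction

The usual spaces of preconditioners are symmetric spaces. With the affine-invariant metric, this is true of the positive definite cone and of its diagonal, block, Kronecker and tensor families. It is also true of Hermitian cones and Siegel spaces.

Li (2026) studies what partial observation of such a geometry determines. He shows that radial decision problems reduce exactly through a map $q$ if and only if $q$ is a *submetry*, meaning that it sends each closed ball onto the closed ball of the same radius about the image of its center. If the horizontal distribution also has complete totally geodesic leaves, he calls $q$ *split-Hadamard*. Shortest completions are then coherent across updates and commute with proximal maps. He verifies both properties for the compression $P\mapsto A^\top PA$. We study the converse:

> Which other lossless observation maps exist, and when does losslessness alone force a coherent completion?

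Compression belongs to a general family. Each parabolic subgroup gives a decomposition $X=N\times A\times X_Q$, and projection to the boundary component $X_Q$ is a split-Hadamard submetry. In rank one there are many other submetries, and some do not split. We prove that this flexibility disappears in higher rank.

**Contributions.**

1. *Higher-rank rigidity.* Every submetry from $X$ onto a symmetric space of noncompact type without rank-one factors is a horospherical projection, up to isometry.
2. *Rank rigidity for quotients.* An irreducible Hadamard quotient of $X$ that contains a single flat strip is symmetric. No group is assumed to act on the quotient.
3. *A dimension threshold.* Every other irreducible Hadamard quotient has dimension at most an explicit number $\nu(X)$. Equality is rigid outside type $G_2$.
4. *Automatic splitting.* We obtain coherent completions for all lossless maps from block, Kronecker, tensor and Siegel geometries onto Hadamard manifolds. This fails for complex Hermitian cones.

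**Scope.** Targets are smooth Hadamard manifolds. We do not classify maps onto Euclidean factors, or onto rank-one factors below the threshold.

**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 state the theorems and their intermediate steps. Section 6 gives applications and counterexamples. Proofs are in the appendices.

## 2 Related Work

**Submersions and submetries.** Berestovskii and Guijarro (2000) established the $C^{1,1}$ regularity of submetries between manifolds. Kapovitch and Lytchak (2020) describe their local structure. Global rigidity has mainly been studied in nonnegative curvature (Gromoll and Walschap, 2009; Chen and Grove, 2014). Our curvature identity is that of O'Neill (1966). We derive it in the manner of Wilking's (2007) transversal Jacobi equation, so that it applies at low regularity.

**Foliations of symmetric spaces.** Foliations with totally geodesic orthogonal sections are called polar. Lytchak (2014) treats the compact case. In noncompact type, homogeneous polar foliations have been classified in codimension one (Berndt and Tamaru, 2003), with flat sections (Berndt, Díaz-Ramos and Tamaru, 2010), and in codimension two and in rank one (Díaz-Ramos and Lorenzo-Naveiro, 2023, 2026). Those classifications assume a group action and a section. Here both are conclusions. Horospherical projections themselves are classical. Burstall (2024) constructs harmonic Riemannian submersions of this kind onto rank-one spaces.

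**Rank rigidity.** The theorems of Ballmann (1985), Burns and Spatzier (1987), and Eberlein and Heber (1990) assume higher rank along every geodesic, together with finite volume or a recurrence condition. For quotients of symmetric spaces, one geodesic suffices and recurrence is unnecessary. We borrow Ballmann's strategy of constructing holonomy invariants and applying the Berger–Simons theorem.

**Algebraic tools.** Proposition 5.4 uses a computation modeled on Gray's (1969) theorem that quaternionic submanifolds are totally geodesic. The trace count in Lemma D.2 is the one used for doubly stochastic operators by Gurvits (2004).

## 3 Symmetric Spaces and Horospherical Projections

Throughout, $X$ is a simply connected symmetric space of nonpositive curvature. It may have a Euclidean factor, and its factors may be scaled arbitrarily. We use Eberlein (1996) for standard facts.

Let $G$ be the product of the Euclidean translations and the connected isometry group of the remaining factors. At $x\in X$, write $\mathfrak g=\mathfrak k_x\oplus\mathfrak p_x$ and identify $T_xX$ with $\mathfrak p_x$. The metric extends to an invariant form $\langle\cdot,\cdot\rangle$ on $\mathfrak g$ that is negative definite on $\mathfrak k_x$. An element $J\in\mathfrak g$ is a Killing field whose value at $x$ is its component $J_{\mathfrak p}$.

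For $v\in\mathfrak p_x$, put
$$
D_v=\big((\operatorname{ad}v)^2|_{\mathfrak p_x}\big)^{1/2},\qquad \mathfrak z(v)=\ker D_v .
$$
The Jacobi operator of $v$ is $-D_v^2$. If $v$ lies in a maximal abelian subspace $\mathfrak a\subset\mathfrak p_x$, then $D_v=|\alpha(v)|$ on each restricted root space $\mathfrak p_\alpha$. For an indivisible root $\alpha$ with dual vector $H_\alpha$, set
$$
\mathfrak p^\alpha=\mathbb RH_\alpha\oplus\mathfrak p_\alpha\oplus\mathfrak p_{2\alpha},\qquad
\mathfrak g^\alpha=\mathfrak p^\alpha\oplus[\mathfrak p^\alpha,\mathfrak p^\alpha],\qquad
\nu(X)=\max_\alpha\dim\mathfrak p^\alpha .
$$
If $X$ is flat, put $\nu(X)=1$.

**Definition 3.1 (Horospherical projection).** Let $Q=MAN$ be the Langlands decomposition of a parabolic subgroup at $x$. We allow $Q=G$ and include Euclidean translations in $A$. The *boundary component* $X_Q=M\cdot x$ meets each $AN$-orbit once, orthogonally. Define
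$$
\pi_Q:X\to X_Q,\qquad \pi_Q(na\cdot y)=y .
$$
A map is *horospherical* if it is some $\pi_Q$ followed by an isometry.

The map $\pi_Q$ is a real-analytic submetry with minimal fibers. It is split-Hadamard, or *split* for short, with horizontal leaves $na\cdot X_Q$. Up to conjugacy, parabolic subgroups correspond to subsets of the simple roots. The number $\nu(X)$ is the largest dimension of a rank-one boundary component, when one exists.

## 4 Rigidity of Lossless Observation Maps

**Theorem 4.1 (Higher-rank rigidity).** Let $Y$ be a symmetric space of noncompact type without rank-one factors. Every submetry $X\to Y$ is horospherical.

Thus there are only finitely many such submetries up to isometries of $X$ and $Y$. They can be read from the Dynkin diagram of $X$, with its multiplicities. The next theorem drops the assumption that the target is symmetric.

**Theorem 4.2 (Rigidity of irreducible quotients).** Let $B$ be a de Rham irreducible Hadamard manifold with $\dim B\ge2$. A submetry $q:X\to B$ is horospherical under any one of the following conditions.

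- **(A)** Some geodesic of $B$ carries a nonzero parallel Jacobi field orthogonal to it.
- **(B)** $\dim B>\nu(X)$.
- **(C)** $\dim B=\nu(X)$, and the restricted root system of $X$ has no component of type $G_2$.

Under (A) or (B), $B$ is symmetric of rank at least two.

**Corollary 4.3 (Automatic splitting).** Let $B$ be a Hadamard manifold each of whose non-Euclidean de Rham factors satisfies (A), (B) or (C). Every submetry $X\to B$ is split.

## 5 Flats, Holonomy, and a Fixed Point at Infinity

Let $q:X\to B$ be a submetry onto a Hadamard manifold. Write $\mathcal V=\ker dq$ and $\mathcal H=\mathcal V^\perp$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. The proof has four steps.

**Proposition 5.1 (Horizontal geodesics).** Let $\gamma(t)=\exp_x(tv)$ with $v$ a unit horizontal vector, and use a parallel frame along $\gamma$. Let $\bar R(t)$ be the Jacobi operator along the geodesic $q\circ\gamma$.

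1. The projection $\Pi(t)$ is smooth in $t$, and on $\mathcal H$,
$$
\bar R=-\Pi D_v^2\Pi+3(\Pi')^2. \tag{1}
$$
2. As $t\to\infty$, $\Pi'(t)\to0$ and $\Pi(t)$ converges to a projection commuting with $D_v$.
3. We have $\mathfrak z(v)=(\mathfrak z(v)\cap\mathcal H_x)\oplus(\mathfrak z(v)\cap\mathcal V_x)$. Parallel fields with initial value in $\mathfrak z(v)\cap\mathcal H_x$ stay horizontal. Their projections are exactly the parallel Jacobi fields along $q\circ\gamma$.

**Proposition 5.2 (Rank dichotomy).** Suppose $B$ is irreducible and $\dim B\ge2$. Either $B$ is symmetric of rank at least two, or
$$
\mathfrak z(v)\cap\mathcal H_x=\mathbb Rv\quad\text{for all }x\in X\text{ and all nonzero }v\in\mathcal H_x. \tag{2}
$$

**Proposition 5.3 (Splitting and the dimension bound).**

1. If $B$ is Euclidean, or irreducible symmetric of rank at least two, then $q$ is split. If $B$ is a product and every component of $q$ is split, then $q$ is split.
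2. If (2) holds and $\dim B\ge2$, then $\dim B\le\nu(X)$.
3. If, in addition, (C) holds, then $q$ is split. For almost every $x$, the transvections along the leaf through $x$ generate a conjugate of some $\mathfrak g^\alpha$.

**Proposition 5.4 (A vertical Busemann field).** Let $q$ be split, with $B$ symmetric of noncompact type and positive dimension. Assume that $B$ has no rank-one factor, or that the last conclusion of Proposition 5.3(3) holds. Unless $q$ is an isometry, some Busemann function of $X$ has everywhere vertical gradient.

Such a gradient lets $q$ factor through a smaller symmetric space. The theorems then follow by induction.

## 6 Matrix Cones, Structured Families, and Sharpness

Let $\mathcal P_d(\mathbb F)$ be the cone of positive definite Hermitian matrices over $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, with the affine-invariant metric. Write $[P]$ for the class of $P$ modulo positive scalars.

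**Corollary 6.1 (Schur complement normal form).** Let $m\ge2$. Every submetry $q:\mathcal P_d(\mathbb F)\to\mathcal P_m(\mathbb F)$ is split, and
$$
[q(P)]=\varphi\big([A^*PA-A^*PC(C^*PC)^{-1}C^*PA]\big).
$$
Here $\varphi$ is an isometry, $A$ has $m$ columns, and the block matrix $(C\;A)$ has full column rank. The block $C$ may be empty, which gives compression.

**Corollary 6.2 (Structured families).** Suppose all restricted roots of $X$ have multiplicity one and no component has type $G_2$. Every submetry from $X$ onto a Hadamard manifold is split, and each non-Euclidean de Rham component is horospherical. This covers Siegel spaces and the real diagonal, block, Kronecker and tensor families.

**Example 6.3 (Failure below the threshold).** Let $\nu(X)\ge3$. Write a rank-one boundary component of dimension $\nu(X)$ as a solvable group $AN$. Divide it by a one-dimensional central subgroup $Z$ of $N$. The quotient is a real hyperbolic or Damek–Ricci space, hence an irreducible Hadamard manifold (Berndt, Tricerri and Vanhecke, 1995).

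The fibers are not minimal, because $\operatorname{ad}\mathfrak a$ has nonzero trace on the Lie algebra of $Z$. Composing with $\pi_Q$ therefore gives a non-horospherical submetry with $\dim B=\nu(X)-1$. For example, $\mathbb CH^n\to\mathbb RH^{2n-1}$ arises this way for $n\ge2$. It is not split, since brackets of horizontal fields generate the center.

**Example 6.4 (A nonsplit channel on Hermitian matrices).** Modulo scale, $\mathcal P_2(\mathbb C)$ is homothetic to $\mathbb RH^3$, with metric $dr^2+\cosh^2r\,dz^2+\sinh^2r\,d\phi^2$. Divide by the flow of $\partial_z+\varepsilon\partial_\phi$. O'Neill's formula gives the quotient curvature
$$
-1+\frac{3\varepsilon^2}{(\cosh^2r+\varepsilon^2\sinh^2r)^2}.
$$
For $0<3\varepsilon^2\le1$, this is a submetry onto a Hadamard surface with nonintegrable horizontal distribution.

## 7 Discussion

**What losslessness implies.** Exact reduction and coherent completion are different requirements, as Example 6.4 shows. On symmetric spaces, the difference is confined to rank-one target factors of dimension at most $\nu(X)$. For the three families of matrix cones, this number is $2$, $3$ and $5$, whatever the matrix size $d\ge2$.

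**Structured geometry.** Each irreducible boundary component of a product lies in one factor. Hence each curved de Rham component of a lossless Kronecker or tensor observation depends on only one matrix factor, even when nonlinear maps are allowed.

**Boundaries.** Euclidean components need not be rigid. Signed distance from a complete curve in $\mathbb RH^2$ with geodesic curvature in $[-1,1]$ is a submetry. We do not know whether every rank-one component factors through a rank-one boundary component of $X$. We also do not know whether the exclusion of $G_2$ in (C) is necessary.

## 8 Reproducibility and Ethics Statements

**Reproducibility.** Appendix A states the external theorems used beyond standard Riemannian geometry and Lie theory. No proof relies on computer calculation.

**Ethics and broader impact.** The work is mathematical and involves no data or experiments.

## A Quoted Results and Conventions

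**(Q1)** A submetry between complete smooth Riemannian manifolds is a Riemannian submersion with locally Lipschitz differential (Berestovskii and Guijarro, 2000).

**(Q2)** Busemann functions on Hadamard manifolds are convex and $C^2$ (Heintze and Im Hof, 1977). On $X$, their Hessian is $D_v$ wherever their gradient is $\pm v$.

**(Q3)** A complete simply connected irreducible manifold of dimension at least two whose holonomy is not transitive on the unit sphere is symmetric of rank at least two. Also, let a compact connected orthogonal group act irreducibly, and not transitively on the sphere. Then the algebraic curvature tensors with values in its Lie algebra form a space of dimension at most one (Simons, 1962).

**(Q4)** A locally Lipschitz distribution that is involutive almost everywhere is uniquely integrable (Simić, 1996).

**(Q5)** Let $\mathfrak h$ be semisimple. Every infinitesimal deformation of a homomorphism $\rho:\mathfrak h\to\mathfrak g$ has the form $[J,\rho(\cdot)]$, by Whitehead's lemma. The $G$-orbits in $\operatorname{Hom}(\mathfrak h,\mathfrak g)$ are open, and hence closed (Nijenhuis and Richardson, 1967).

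**(Q6)** In a real semisimple algebraic group, the normalizer of a nontrivial connected unipotent subgroup lies in a proper real parabolic subgroup (Borel and Tits, 1971).

Let $\Omega\subset X$ be the set where $dq$ is differentiable. By (Q1), it has full measure. Geodesic segments of $B$ lift with equal length, so
$$
q(\exp_xv)=\exp_{q(x)}(dq\,v)\qquad(v\in\mathcal H_x).
$$

We use two elementary facts. First, regard a vector field $v$ along a curve with velocity $z$ as $\mathfrak g$-valued. Since transvections realize parallel transport, its ordinary derivative is
$$
\dot v=[z,v]+\nabla_zv. \tag{3}
$$

Second, let $T$ be diagonalizable over $\mathbb R$, and let $W\subset\Lambda$ be subspaces. Gaussian elimination gives a basis $(J_i)$ of $\Lambda$, containing a basis of $W$, such that the vectors $e^{-\lambda_is}e^{sT}J_i$ converge as $s\to\infty$ to independent eigenvectors with eigenvalues $\lambda_i$. We call it an *echelon basis*. In particular, $e^{sT}W$ converges to a $T$-invariant subspace.

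## B Proofs for Horizontal Geodesics and Rank

Fix a unit horizontal vector $v$ at $x$, with geodesic $\gamma$. Let $b$ be the Busemann function of the backward end of $q\circ\gamma$, and put $f=b\circ q$. Then $\nabla f(x)=v$, and the integral curves of $\nabla f$ are horizontal geodesics. Write $\phi_t$ for its flow and $\bar S=\operatorname{Hess}b$.

**Lemma B.1.**

1. Wherever $\nabla f$ is differentiable, $-D_{\nabla f}\preceq\operatorname{Hess}f\preceq D_{\nabla f}$. Hence $\nabla f$ is uniformly Lipschitz.
2. If $w\in\mathfrak g$ is a value of $\nabla f$, then $\nabla f=w$ throughout the parallel set $P(w)=\{p:w\in\mathfrak p_p\}$.
3. Along $\gamma$ there is a symmetric solution of $S'+S^2=D_v^2$ with $-D_v\preceq S\preceq D_v$, such that $dq$ sends solutions of $J'=SJ$ to solutions of $\bar J'=\bar S\bar J$. If $x\in\Omega$, we can take $S=\operatorname{Hess}f$.

The two-sided bound implies $S\mathfrak z(v)=0$.

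*Proof.* Let $\sigma$ be an integral curve, with $f(\sigma(t))=t$. Since $f$ is 1-Lipschitz,
$$
r-d(p,\sigma(r))\le f(p)\le d(p,\sigma(-r))-r .
$$
Letting $r\to\infty$ gives $-b^+\le f\le b^-$ for the two Busemann functions of $\sigma$. These bounds agree on the parallel set of $\sigma$. Comparing first and second derivatives there proves parts 1 and 2.

The map $\phi_t(p)=\exp_p(t\nabla f)$ is locally bi-Lipschitz. If $x\in\Omega$, it is differentiable at $x$, with invertible differential. Thus $\phi_{-t}$ and $\nabla f$ are differentiable at $\gamma(t)$. The Jacobi fields $J=d\phi_t(z)$ satisfy $J'=(\operatorname{Hess}f)J$, which gives the Riccati equation. Their projections satisfy $\bar J'=\bar S\bar J$, because $q$ intertwines the two gradient flows.

For general $x$, choose $x_i\in\Omega$ tending to $x$. Pass to a subsequence along which $\operatorname{Hess}f(x_i)$ converges. The bounded Riccati solutions converge on compact intervals. All assertions pass to the limit, since $dq$ and $\operatorname{Hess}b$ are continuous. ∎

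*Proof of Proposition 5.1.* Let $W$ be the space of solutions of $J'=SJ$ with $J(0)$ vertical. By Lemma B.1, its values at time $t$ form $\mathcal V_{\gamma(t)}$. Hence $\Pi(t)$ is smooth. Put $a=(I-\Pi)S\Pi$. Differentiating $\Pi J=0$ for $J\in W$ gives
$$
\Pi'=-(a+a^*).
$$

For any solution of $J'=SJ$, it follows that $\Pi(\Pi J)'=\Pi S\Pi J$. Thus the covariant derivative of the isometry $dq|_{\mathcal H}$ is represented by $\bar S-\Pi S\Pi$. This operator is both symmetric and skew, so it vanishes. Differentiating $\bar S=\Pi S\Pi$ now yields
$$
\bar S'=-2a^*a+\Pi(D_v^2-S^2)\Pi=\Pi D_v^2\Pi-\bar S^2-3a^*a .
$$
Together with $\bar S'+\bar S^2+\bar R=0$, this proves (1).

Every $J\in W$ satisfies $J''=D_v^2J$ and $J'\perp\mathfrak z(v)$. It is therefore a sum of fields $e^{\lambda t}z$ with $D_vz=|\lambda|z$. Time translation is diagonalizable on such sums, so the translates of $W$ converge to an invariant space $W_\infty$.

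The uniform bound $|J'|\le\|D_v\||J|$ makes evaluation injective on $W_\infty$. Its values form a subspace that is independent of time and spanned by eigenvectors of $D_v$. This proves part 2. Denote the limiting projection by $\Pi_\infty$.

A parallel field $z\in\mathfrak z(v)$ solves $J'=SJ$. Its projection is a bounded Jacobi field on a Hadamard manifold, so it is parallel. Hence
$$
|\Pi(t)z|=|\Pi_\infty z|\quad\text{for all }t.
$$
Since $\Pi_\infty$ preserves $\mathfrak z(v)$, this gives the splitting in part 3 and shows that both summands are parallel.

By (1), $\bar R(t)$ converges to $-D_v^2$ on the range of $\Pi_\infty$. The kernel of this limit is $\mathfrak z(v)\cap\mathcal H_x$. Every parallel Jacobi field lies in $\ker\bar R(t)$ for all $t$. Their space therefore has dimension at most $\dim(\mathfrak z(v)\cap\mathcal H_x)$, so we have found them all. ∎

*Proof of Proposition 5.2.* Let $p$ be a homogeneous isotropy-invariant polynomial on $\mathfrak p_x$, extended to a parallel tensor on $X$. Its gradient at $w$ is normal to the isotropy orbit, so it lies in $\mathfrak z(w)$. By Lemma B.1, $p(\nabla f)$ has zero derivative almost everywhere. Hence
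$$
p(\nabla f)\text{ is constant on }X. \tag{4}
$$

Every horizontal lift of a given unit vector of $B$ is a value of one such field $\nabla f$. Thus $\bar p(dq\,v)=p(v)$ defines a locally Lipschitz symmetric tensor on $B$. Moreover, $\bar p(\pm\nabla b)$ is constant for every Busemann function $b$.

Take a unit vector $\bar v$ at a point where $\bar p$ is differentiable. Let $g$ be the fiberwise gradient of $\bar p$ at $\bar v$. Let $U^\pm\succeq0$ be the Hessians of the two Busemann functions of its geodesic. Differentiating the two constancy relations gives
$$
(\nabla_w\bar p)(\bar v)=-\langle U^-w,g\rangle=\langle U^+w,g\rangle .
$$
Taking $w=g$ shows that $U^\pm g=0$. So $\nabla\bar p=0$ almost everywhere, and $\bar p$ is parallel.

If $B$ is not symmetric of higher rank, its holonomy is transitive by (Q3). Each $\bar p$ is then constant on unit vectors. Invariant polynomials separate orbits, so the unit sphere of $\mathcal H_x$ lies in one isotropy orbit. Such an orbit meets an abelian subspace in a finite set. Therefore no two independent horizontal vectors commute, which is (2). ∎

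## C Proofs for Automatic Splitting

We first record a criterion. Suppose that $(\nabla_v\Pi)w=0$ for all $x\in\Omega$ and $v,w\in\mathcal H_x$. Then $\mathcal H$ is involutive almost everywhere, and (Q4) applies. Each leaf contains all geodesics tangent to it. It is therefore complete and totally geodesic, and $q$ maps it isometrically onto $B$. So $q$ is split. By (1), for unit $v$,
$$
3|(\nabla_v\Pi)w|^2=\langle\bar Rw,w\rangle+|D_vw|^2. \tag{5}
$$

Suppose next that $q$ is split and $B$ is of noncompact type, with isometry algebra $\mathfrak h$. The leaf through $x$ induces an injective homomorphism $\rho_x:\mathfrak h\to\mathfrak g$, which sends each transvection to its horizontal lift. It is constant along leaves. Given $x$ and $q(x)$, the maps $\rho_x$ and $dq_x$ determine each other smoothly. So $\rho$ is locally Lipschitz, and is differentiable exactly on $\Omega$.

*Proof of Proposition 5.3(1).* Suppose $dq\,v$ and $dq\,w$ lie in different factors of $B$, or in a Euclidean factor. Then $w\in\mathfrak z(v)$ by Proposition 5.1(3), and (5) vanishes. If they lie in the same factor, the right side of (5) is the same for $q$ as for that component. Bilinearity proves the Euclidean and product statements.

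Now let $B$ be irreducible symmetric of higher rank. Restrict the curvature four-tensor of $X$ to $\mathcal H_x\cong T_{q(x)}B$, and call the result $R_x$. Commuting vectors of $B$ have commuting lifts, by Proposition 5.1(3). Hence $R_x(v,w)=0$ for such pairs.

Let $p$ be an isotropy-invariant polynomial on $T_{q(x)}B$. Its gradient at $v$ commutes with $v$. By pair symmetry of curvature,
$$
\langle R_x(z,z')v,\operatorname{grad}p(v)\rangle=0 .
$$
So $R_x$ takes values in the Lie algebra of the connected orthogonal group preserving all these polynomials. That group is irreducible and not transitive on the sphere. By (Q3),
$$
R_x=c(x)R^B
$$
for a scalar $c(x)$.

A maximal flat of $B$ through $q(x)$ lifts to a horizontal flat $F$ through $x$. Let $\alpha$ be a root of $B$ for this flat, and let $z\in\ker\alpha$. The plane spanned by $H_\alpha$ and a nonzero vector of its root space commutes with $z$ and has nonzero curvature. By Proposition 5.1(3), its lift is parallel along the lifted line in direction $z$. Both sectional curvatures are constant along that line, so $c$ is too.

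This applies at every point of $F$. The root kernels span its tangent space, because the rank is at least two. Thus $c$ is constant on $F$, and hence along every horizontal geodesic.

Equation (1) now reads $(1-c)\bar R=3(\Pi')^2$. The right side tends to zero, while $\bar R$ is parallel and nonzero. Hence $c=1$ and $\Pi'=0$, and the criterion applies. ∎

*Proof of Proposition 5.3(2).* Fix $x\in\Omega$ and a unit horizontal $v$, and define $f$ as in Appendix B. By (2) and Proposition 5.1(3), $\mathfrak z(w)\ominus\mathbb Rw$ is vertical for every nonzero horizontal $w$. By Lemma B.1(2), $q$ is therefore constant on each slice $\{t\}\times X'$ of a parallel set $P(w)=\mathbb R\times X'$.

By (4), $\nabla f$ takes values in the adjoint orbit of $v$. Along a curve through $x$ with velocity $z\perp\mathfrak z(v)$, write
$$
\nabla f=\operatorname{Ad}(g_\varepsilon)v,\qquad g_0=1,\qquad \dot g_0=J\in[v,\mathfrak g].
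$$
By (3), $J_{\mathfrak p}=z$ and $[J_{\mathfrak k},v]=Sz$. These elements $J$ form a linear space $\Lambda$ isomorphic to $\mathfrak z(v)^\perp\subset\mathfrak p_x$.

The isometry $g_\varepsilon$ carries $P(v)$ and its slices to those of another value of $\nabla f$. Differentiating in $\varepsilon$ gives two facts.

- The vector $dq(J)$ is constant on each slice of $P(v)$.
- At every point of $P(v)$, $|J_{\mathfrak k}|\le C|J_{\mathfrak p}|$, with a uniform constant.

For the second fact, $[J_{\mathfrak k},v]$ is the derivative of the uniformly Lipschitz field $\nabla f$ in direction $J_{\mathfrak p}$, and $\operatorname{ad}v$ is invertible on $[v,\mathfrak g]$.

Choose a maximal abelian $\mathfrak a\ni v$. Choose $u\in\mathfrak a\cap v^\perp$ so that every root vanishing on $u$ is proportional to $\langle v,\cdot\rangle$. Let $W\subset\Lambda$ consist of the fields vertical at $x$. By Lemma B.1(3) they are vertical along $\gamma$, and hence throughout $P(v)$. In the parallel frame at $\exp_x(tv+su)$, the vertical space is
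$$
\mathcal V(t,s)=\big(\mathfrak z(v)\ominus\mathbb Rv\big)\oplus\big(e^{-\operatorname{ad}(tv+su)}W\big)_{\mathfrak p}. \tag{6}
$$

Take an echelon basis $(J_i)$ for $W\subset\Lambda$ and $T=-\operatorname{ad}u$. By the uniform bound, the $\mathfrak p$-parts of its limits form a basis of $\mathfrak z(v)^\perp$. They are eigenvectors of $D_u$ with eigenvalues $|\lambda_i|$.

If $J_i\notin W$, the distance of its value from $\mathcal V(0,s)$ is comparable to $e^{\lambda_is}$ as $s\to\infty$. This distance equals $|dq(J_i)|$, which is constant. Hence $\lambda_i=0$. The limiting vertical space therefore contains every eigenspace of $D_u$ with nonzero eigenvalue. Its orthogonal complement satisfies
$$
\mathcal H_\infty\subset\mathbb Rv\oplus\big(\mathfrak z(u)\cap\mathfrak z(v)^\perp\big).
$$
Since $\dim B\ge2$, some indivisible root $\alpha$ is proportional to $\langle v,\cdot\rangle$, and the right side is $\mathfrak p^\alpha$. Thus $\dim B\le\nu(X)$. ∎

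*Proof of Proposition 5.3(3).* Continue with this notation. Equality of dimensions gives $\mathcal H_\infty=\mathfrak p^\alpha$. So every echelon vector in $W$ has $\lambda_i\ne0$, and
$$
\lim_{s\to\infty}e^{-s\operatorname{ad}u}W\subset[u,\mathfrak g].
$$
The space $[u,\mathfrak g]$ is $\operatorname{ad}v$-invariant and orthogonal to $\mathfrak p^\alpha$. By (6), $\mathcal V(t,s)$ converges to the constant space $(\mathfrak p^\alpha)^\perp$, smoothly for $t$ near zero.

The geodesics $t\mapsto\exp_x(tv+su)$ all have the same projection. Letting $s\to\infty$ in (1) gives
$$
\operatorname{tr}\bar R(0)=-\operatorname{tr}(D_v^2|_{\mathfrak p^\alpha}).
$$
Outside type $G_2$, a root $\beta$ not proportional to $\alpha$ satisfies $|\beta(\alpha^\vee)|\le2$. Equivalently, $|\beta(v)|\le|\alpha(v)|$. So $\mathfrak p_\alpha\oplus\mathfrak p_{2\alpha}$ carries the $\dim B-1$ largest eigenvalues of $D_v$. Applying (1) at $x$ gives
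$$
3\operatorname{tr}_{\mathcal H_x}(\Pi')^2=\operatorname{tr}(\Pi D_v^2)-\operatorname{tr}(D_v^2|_{\mathfrak p^\alpha})\le0 .
$$
Thus $q$ is split. The manifold $B$ is isometric to a leaf, so by (2) it is symmetric of rank one.

The homomorphisms $\operatorname{Ad}(e^{-su})\rho_{\exp_x(su)}$ form a bounded continuous path. Any subsequential limit as $s\to\infty$ has image $\mathfrak g^\alpha$. By (Q5), it is conjugate to $\rho_x$. ∎

## D Proofs for the Fixed Point at Infinity

Assume the hypotheses of Proposition 5.4. Fix $x\in\Omega$ and identify $\mathfrak h$ with $\rho_x(\mathfrak h)$. Let $\mathfrak c$ be its centralizer, and write
$$
\mathfrak g=\mathfrak h\oplus\mathfrak c\oplus E
$$
orthogonally. All three summands are invariant under the Cartan involution. The $\mathfrak h$-module $E$ has no trivial constituent.

By (Q5), for each vertical $z$ there is a unique $J(z)\perp\mathfrak c$ with $d\rho(z)=[J(z),\rho_x(\cdot)]$. Let $\mathcal J_x$ be the space of these elements.

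**Lemma D.1.** The space $\mathcal J=\mathcal J_x$ lies in $E$ and has the following properties.

1. $\langle[\mathfrak h,\mathcal J],\mathcal J\rangle=0$.
2. At every point of the leaf through $x$, projection $\mathcal J\to E\cap\mathfrak p$ is bijective. Moreover, $|J_{\mathfrak k}|\le C|J_{\mathfrak p}|$ uniformly along the leaf.

*Proof.* For a unit horizontal $v$, write $S_v$ for the Hessian in Lemma B.1. It preserves $\mathcal V_x$, since $q$ is split. Equation (3) gives $[J(z),v]=[z,v]+S_vz$.

The $\mathfrak k$-part shows that $z-J_{\mathfrak p}\in\mathfrak c$. Since $S_v$ annihilates $\mathfrak c\cap\mathfrak p$, the $\mathfrak p$-part becomes
$$
[J_{\mathfrak k},v]=S_vJ_{\mathfrak p}. \tag{7}
$$
Thus $J_{\mathfrak p}$ is the projection of $z$ to $E\cap\mathfrak p$. For horizontal $v,w$, we have $\langle J_{\mathfrak k},[v,w]\rangle=\langle S_vJ_{\mathfrak p},w\rangle=0$, so $J\in E$.

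No nonzero element of $E$ commutes with $\mathcal H_x$. Hence (7) gives the bound and bijectivity at $x$. It also gives
$$
\langle[v,J],J'\rangle=\langle J_{\mathfrak p},S_vJ'_{\mathfrak p}\rangle-\langle S_vJ_{\mathfrak p},J'_{\mathfrak p}\rangle=0 .
$$

Every point of the leaf is $\phi_t(x)$ for one of the flows in Appendix B. We have $\rho\circ\phi_t=\rho$, and $\phi_{-t}$ has invertible differential at $\phi_t(x)$. So the whole leaf lies in $\Omega$, and $\mathcal J$ is constant along it. The same arguments apply at each of its points, with the same constant by homogeneity of the leaf. Its transvections span $\mathfrak h$, which proves part 1. ∎

**Lemma D.2.** The space $\mathcal J$ is an $\mathfrak h$-submodule and equals its orthogonal complement in $E$.

*Proof.* We prove invariance separately under the two hypotheses.

*No rank-one factors.* Let $\mathfrak a\subset\mathcal H_x$ be maximal abelian, with weight spaces $E_\mu$. For generic $v\in\mathfrak a$, put
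$$
\mathcal K=\lim_{t\to\infty}e^{t\operatorname{ad}v}\mathcal J=\bigoplus_\mu\mathcal K_\mu,\qquad d_\mu=\dim\mathcal K_\mu .
$$
By the uniform bound, $\mathcal K$ inherits both properties of Lemma D.1 at $x$.

For $\mu\ne0$, these properties give $\mathcal K_\mu\perp\mathcal K_{-\mu}$ and $d_\mu+d_{-\mu}=\dim E_\mu$. Hence $\mathcal K_\mu=E_\mu\cap\mathcal K^\perp$. For each restricted root $\alpha$ of $\mathfrak h$, the first property then yields
$$
[\mathfrak h_\alpha,\mathcal K_\mu]\subset\mathcal K_{\mu+\alpha}\qquad\text{whenever }\mu+\alpha\ne0 .
$$
If $\mu$ is not proportional to $\alpha$, its $\alpha$-string avoids zero. The representation theory of $\mathfrak{sl}_2$ gives $d_\mu=d_{s_\alpha\mu}$, where $s_\alpha$ is the root reflection.

If $\mu\ne0$ is proportional to $\alpha$, choose a root $\beta$ neither proportional nor orthogonal to $\alpha$. This is possible because there is no rank-one factor. Applying the previous case successively to $\beta$, $\alpha$ and $s_\alpha\beta$ gives
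$$
d_\mu=d_{s_\beta\mu}=d_{s_\alpha s_\beta\mu}=d_{s_\alpha\mu}.
$$
So the multiplicities are Weyl invariant, and $\sum_\mu d_\mu\mu=0$.

Consider a nonzero vector in $\bigwedge^{\dim\mathcal J}\mathcal J$. Its highest component in direction $v$ represents $\mathcal K$, so that component has weight zero. Replacing $v$ by $-v$ shows the same for its lowest component. The vector therefore has weight zero, and $\mathcal J$ is $\mathfrak a$-invariant. The choices of $\mathfrak a$ cover $\mathcal H_x$, which generates $\mathfrak h$.

*The case $\mathfrak h=\mathfrak g^\alpha$, up to conjugacy.* Choose $u$ generic in $\ker\alpha$. Its centralizer contains $\mathfrak h$ as an ideal, so it lies in $\mathfrak h\oplus\mathfrak c$. Thus $E$ is the sum of the positive and the negative eigenspaces of $\operatorname{ad}u$, and each of these two sums is isotropic. It follows that $\dim\mathcal J=\dim(E\cap\mathfrak p)=\frac12\dim E$. By Lemma D.1(1),
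$$
\dim[\mathfrak h,\mathcal J]\le\dim\mathcal J .
$$

Complexify, and choose a Hermitian product invariant under a compact form of $\mathfrak h$. Let $\xi_i$ be the operators of an orthonormal basis of that form. The Casimir operator $C_0=-\sum_i\xi_i^2$ is positive definite on $E_{\mathbb C}$. Put
$$
T_i=C_0^{-1/2}\xi_i,\qquad \mathcal L=C_0^{-1/2}[\mathfrak h,\mathcal J].
$$
Then $\sum T_i^*T_i=\sum T_iT_i^*=I$. Writing $P_{\mathcal J}$ and $P_{\mathcal L}$ for the Hermitian projections,
$$
\dim\mathcal J=\sum_i\|P_{\mathcal L}T_iP_{\mathcal J}\|_F^2\le\sum_i\|P_{\mathcal L}T_i\|_F^2=\dim\mathcal L\le\dim\mathcal J .
$$
Equality forces $T_i^*\mathcal L\subset\mathcal J$. So $\mathcal J$ is invariant under every $C_0^{-1}\xi_i\xi_j$. Antisymmetrizing gives invariance under $C_0^{-1}\xi$ for all $\xi\in\mathfrak h$. Since $\sum_i(C_0^{-1}\xi_i)^2=-C_0^{-1}$, the space is invariant under $C_0$, and hence under $\mathfrak h$.

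*Orthogonal complement.* In both cases, $[\mathfrak h,\mathcal J]=\mathcal J$, because $E$ has no trivial constituent. So $\mathcal J$ is isotropic. Its dimension is the positive index of $E$, so $(\mathcal J^\perp\cap E)/\mathcal J$ is negative definite. The algebra $\mathfrak h$ has no compact ideal and must act trivially on this quotient. The quotient is therefore zero. ∎

*Proof of Proposition 5.4.*

*Smoothness.* By (7), $S_v$ on $E\cap\mathfrak p$ is conjugate to $-\operatorname{ad}v$ on $\mathcal J$. The latter has trace zero, since $\mathfrak h$ is semisimple. As $S_v$ vanishes on $\mathfrak c\cap\mathfrak p$, we obtain $\operatorname{tr}(S_v|_{\mathcal V})=0$. The tension field of $q$ therefore satisfies
$$
\langle\tau(q),dq\,v\rangle=\operatorname{tr}S_v-\operatorname{tr}\bar S=0\quad\text{on }\Omega .
$$
So the $C^{1,1}$ map $q$ solves the harmonic map equation almost everywhere. It is smooth by elliptic regularity, and $\Omega=X$.

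*The spaces $\mathcal J_x$ are parallel.* By (Q5), we can write locally $\rho_x=\operatorname{Ad}(g(x))\rho_{x_0}$ with $g$ smooth. Use the decomposition $\mathfrak h\oplus\mathfrak c\oplus E$ at $x_0$. In coordinates on $X$, write
$$
g^{-1}\partial_ig=\theta_i+\kappa_i,\qquad\theta_i\in E,\quad\kappa_i\in\mathfrak c .
$$
The $\theta_i$ span the bundle $\mathcal I=\operatorname{Ad}(g)^{-1}\mathcal J$. Put $\mathcal D_i=\partial_i+\operatorname{ad}\kappa_i$. This connection preserves $E$, the bracket and the invariant form, and it commutes with $\mathfrak h$. Its curvature is $\operatorname{ad}F_{ij}$ with $F_{ij}\in\mathfrak c$. The Maurer–Cartan equation reads
$$
\mathcal D_i\theta_j-\mathcal D_j\theta_i+F_{ij}+[\theta_i,\theta_j]=0. \tag{8}
$$

Consider
$$
\langle\mathcal D_i\theta_j,\theta_k\rangle+\tfrac12\langle[\theta_i,\theta_j],\theta_k\rangle .
$$
It is symmetric in $i,j$ by (8), and skew in $j,k$ by isotropy. Hence it vanishes. For sections $\sigma,\sigma'$ of $\mathcal I$, this says
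$$
\langle\mathcal D_i\sigma,\sigma'\rangle=-\tfrac12\langle\theta_i,[\sigma,\sigma']\rangle . \tag{9}
$$
The left side is an $\mathfrak h$-invariant bilinear form in $\sigma,\sigma'$. Invariance of the right side gives $\langle[\mathfrak h,\theta_i],[\sigma,\sigma']\rangle=0$. Since $[\mathfrak h,\mathcal I]=\mathcal I$, both sides of (9) vanish. By Lemma D.2, $\mathcal I$ is $\mathcal D$-parallel.

*A constant subalgebra.* The curvature preserves the parallel bundle $\mathcal I$. By (8),
$$
\mathfrak u:=\mathcal I+[\mathcal I,\mathcal I]=\mathcal I\oplus\operatorname{span}\{F_{ij}\}.
$$
So $[\mathcal I,\mathfrak u]\subset\mathfrak u$, and $\mathfrak u$ is the subalgebra generated by $\mathcal I$. It is isotropic, because
$$
\langle F_{ij},[\sigma,\sigma']\rangle=\langle[F_{ij},\sigma],\sigma'\rangle=0 .
$$
Every nonzero semisimple subalgebra contains an element of negative square. Hence $\mathfrak u$ is solvable.

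The bundle $\mathfrak h\oplus\mathfrak u$ is preserved by both $\mathcal D_i$ and $\operatorname{ad}\theta_i$. Its image under $\operatorname{Ad}(g)$,
$$
\mathfrak m=\rho_x(\mathfrak h)+\mathcal J_x+[\mathcal J_x,\mathcal J_x],
$$
is therefore independent of $x$. This algebra is perfect and contains every horizontal transvection. Let $M_0$ be its connected group.

*The fixed point.* If $\mathfrak u\ne0$, then $\mathfrak m$ has nonzero radical. The radical of a perfect Lie algebra acts nilpotently in every finite-dimensional representation. By (Q6), $M_0$ lies in a proper parabolic subgroup, so it fixes a point $\zeta\in\partial X$.

If $\mathfrak u=0$, then $E=0$. Since $q$ is not an isometry, $\mathfrak c\cap\mathfrak p\ne0$. Any nonzero vector there defines a point $\zeta$ fixed by $M_0$.

The group $M_0$ changes the Busemann function of $\zeta$ by a homomorphism to $\mathbb R$. This homomorphism is trivial, because $\mathfrak m$ is perfect. The function is thus constant along all horizontal geodesics, so its gradient is vertical. ∎

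## E Proofs of the Rigidity Theorems

*Proof of Theorem 4.1 and Theorem 4.2(C).* We use induction on $\dim X$. We may assume that the target has positive dimension and that $q$ is not an isometry. Propositions 5.2 and 5.3 show that Proposition 5.4 applies. So $q$ is constant along all geodesics asymptotic to some $\zeta\in\partial X$.

Let $u$ be tangent to one of them, with parallel set $P(u)=\mathbb R\times X'$. Let $N_\zeta$ be the unipotent radical of the parabolic subgroup fixing $\zeta$, so that $X=N_\zeta\cdot P(u)$. For $p\in P(u)$ and $n\in N_\zeta$, the distance between the rays from $p$ and $np$ to $\zeta$ tends to zero. Since $q$ is 1-Lipschitz and constant on each ray, $q(np)=q(p)$.

Thus $q=q'\circ\pi'$, where $\pi':X\to X'$ is the quotient by $N_\zeta\exp(\mathbb Ru)$. Both $q$ and $\pi'$ are submetries, so $q'$ is one too.

The roots of $X'$ are the roots of $X$ vanishing on $u$, with the same multiplicities. Hence $\nu(X')\le\nu(X)$, and no new $G_2$ component appears. If the target has rank one, Proposition 5.3(2) gives $\dim B\le\nu(X')$, so (C) is inherited.

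By induction, $q'$ is horospherical, for a parabolic subgroup with groups $A'$ and $N'$. The groups $\exp(\mathbb Ru)A'$ and $N_\zeta N'$ are the corresponding groups of a parabolic subgroup of $G$. So $q$ is horospherical. ∎

*Proof of Theorem 4.2(A),(B) and Corollary 4.3.* Condition (A) contradicts (2), by Proposition 5.1(3). Condition (B) contradicts (2), by Proposition 5.3(2). In either case, Proposition 5.2 shows that $B$ is symmetric of higher rank, and Theorem 4.1 applies. The corollary follows by applying Theorem 4.2 to each non-Euclidean factor and then using Proposition 5.3(1). ∎

*Proof of Corollaries 6.1 and 6.2.* The cone $\mathcal P_d(\mathbb F)$ is the product of a line and a symmetric space of type $A_{d-1}$ with multiplicities $\dim_{\mathbb R}\mathbb F$. The non-Euclidean factor of $\mathcal P_m(\mathbb F)$ satisfies (A) for $m\ge3$ and (C) for $m=2$.

Parabolic subgroups stabilize flags, and $\pi_Q$ records the forms induced on successive quotients, up to scale. For an irreducible target, exactly one quotient has dimension greater than one. Write it as $\operatorname{range}(C\;A)/\operatorname{range}C$. Its induced form is the stated Schur complement.

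Under the hypothesis of Corollary 6.2, the root system is reduced and $\nu(X)\le2$. Every non-Euclidean target factor therefore satisfies (B) or (C). Siegel spaces have type $C_n$ with multiplicities one. The listed real matrix families are products of a Euclidean space and rescaled spaces $SL_n(\mathbb R)/SO(n)$. ∎
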